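\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\hs}[1]{\lVert #1\rVert_{(2)}}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Noncommutative Moment and Generalization Bounds\\ for Stable Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

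\begin{document}

\maketitle

\begin{abstract}
Let $Z=(Z_1,\ldots,Z_n)$ have independent coordinates and let $\E[g_i(Z)\mid Z_{-i}]=0$. Nguyen-Cung and Nguyen bounded the moments of $\sum_i g_i$ without a factor $\log n$, first for real and then for Hilbert-valued summands, under deterministic bounds on the coordinate sensitivities. We prove such an inequality for matrix-valued summands whose sensitivities may be random and unbounded. It holds in every Schatten norm of order $p\ge2$, with constants independent of $n$ and of the dimension. In particular, if the $g_i$ are $d\times d$ matrices, $\norm{\E[g_i\mid Z_i]}\le M$, and each coordinate $j\ne i$ moves $g_i$ by at most $\beta$ in operator norm, then
\[
\Bigl\lVert\sum_{i=1}^n g_i(Z)\Bigr\rVert_{L_p}\le 5(p+6\log d)\,n\beta+M\sqrt{2(p+6\log d)\,n}.
\]
This is optimal up to a universal factor when $p+\log d\le n$. We also obtain a tail bound that tolerates rare large sensitivities, and operator-norm generalization bounds for stable algorithms. The proof combines a semidefinite obstacle problem with a second-order estimate in which the rank of a test function takes the place of its support.
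\end{abstract}

\section{Introduction}\label{sec:introduction}

A learning algorithm turns an i.i.d.\ sample $S=(Z_1,\ldots,Z_n)$ into a hypothesis $A_S$. Given a loss $\ell$ and a fresh observation $Z_0$, one wants to compare
\[
R(A_S)=\E_{Z_0}\ell(A_S,Z_0)\qquad\text{and}\qquad R_{\mathrm{emp}}(A_S)=\frac1n\sum_{i=1}^n\ell(A_S,Z_i).
\]
Bousquet and Elisseeff \cite{be2002} did so under $\gamma$-uniform stability, which requires that replacing one observation move $\ell(A_S,z)$ by at most $\gamma$ for every $z$. Feldman and Vondr\'ak \cite{fv2018,fv2019} brought the dependence on $\gamma$ down to linear, apart from logarithms. Bousquet, Klochkov, and Zhivotovskiy \cite{bkz2020} then recast the question as one about the sum
\[
F=\sum_{i=1}^n g_i(Z),\qquad \E[g_i\mid Z_{-i}]=0,
\]
where $Z_{-i}$ omits the $i$th coordinate. Suppose that $\abs{\E[g_i\mid Z_i]}\le M$ and that each coordinate $j\neq i$ moves $g_i$ by at most $\beta$. Their bound is $\norm{F}_{L_p}\lesssim pn\beta\log n+M\sqrt{pn}$ for $p\ge2$. Nguyen-Cung and Nguyen \cite{nn1} eliminated the logarithm:
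\begin{equation}\label{eq:nn1}
\norm{F}_{L_p}\le16pn\beta+M\sqrt{2pn}.
\end{equation}
In a sequel \cite{nn2} they allowed values in a Hilbert space and a separate sensitivity $\beta_{ij}$ for each pair of indices, and obtained
\begin{equation}\label{eq:nn2}
\Bigl\lVert\sum_{i=1}^n\bigl(g_i-\E[g_i\mid Z_i]\bigr)\Bigr\rVert_{L_p}\le15p\Bigl(\sum_{i\ne j}\beta_{ij}^2\Bigr)^{1/2}.
\end{equation}

These theorems have two limitations. The first concerns the norm. The Hessian of the loss at the learned parameter and the covariance of a learned feature map are $d\times d$ matrices, and their spectra are controlled through the operator norm. Applying \eqref{eq:nn1} on a net of the sphere replaces $p$ by $p+d$, and applying \eqref{eq:nn2} in the Frobenius norm costs a factor $\sqrt d$. For independent summands, the dimension only replaces $p$ by $p+\log d$. The partition argument of \cite{bkz2020} can be run with matrix martingale inequalities, but it brings back $\log n$.

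The second limitation is that each sensitivity is a supremum over all samples. Weaker hypotheses that have been studied include stability outside a rare event \cite{kn2002}, $L_q$-stability \cite{yl2023}, and random envelopes with finite moments \cite{lei2026}. The Efron--Stein moment inequalities for scalars \cite{bblm2005} and matrices \cite{pmt2016} suggest a bound in terms of the differences at the realized sample. In Gaussian space, Chen, Chewi, Lu, and Zhang \cite{cclz2026} proved a bound of this kind for the divergence of a real or Hilbert-valued field.

\paragraph{Our contribution.}
We remove both limitations with one inequality. For Hermitian summands on an arbitrary product space, Theorem~\ref{thm:main} states that
\begin{equation}\label{eq:intro-main}
\tn{F}_p\le3p\max\bigl\{\tn{V^{1/2}}_p,\tn{K}_p\bigr\}+\sqrt{2p}\,\tn{U^{1/2}}_p,
\qquad\text{where }\tn{X}_p=(\E\tr\abs X^p)^{1/p}.
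\end{equation}
Here $U$ is the matrix variance of the summands, $V$ is the matrix variance of their mixed second differences, and $K$ is the block operator whose entries are those differences. All three are random. The two norms in the maximum correspond to those in the noncommutative Khintchine inequality for chaos of order two \cite{hp1993} and in its version for $U$-statistics \cite{mw2019}. In \eqref{eq:intro-main}, the summands may contain interactions of every order.

Theorem~\ref{thm:sensitivity} deduces the operator-norm bound in the abstract, and Proposition~\ref{prop:lower} shows that it is sharp. Its scalar and vector cases give \eqref{eq:nn1} and \eqref{eq:nn2} with $5$ in place of $16$ and $15$. Theorem~\ref{thm:tail} is a tail inequality in which large values of $U,V,K$ contribute only an additive term to the failure probability. For a $d\times d$ matrix loss bounded by $L$ and $\gamma$-uniformly stable in operator norm, we get
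\[
\norm{R(A_S)-R_{\mathrm{emp}}(A_S)}\lesssim\gamma\log\frac{2d}{\delta}+L\sqrt{\frac{\log(2d/\delta)}{n}}
\]
with probability at least $1-\delta$. We do not claim that our numerical constants are optimal.

\paragraph{Proof outline.}
A resolvent of the resampling generator splits $F$ into a part controlled by $U$ and a part $G$ determined by second differences. We study $G$ through an obstacle problem. Ouyang, Spector, and Stockdale \cite{oss2026} used obstacle problems to prove dimension-free bounds for Riesz transforms, and the method was carried to Gaussian space in \cite{cclz2026} and to product spaces in \cite{nn2}. Our pairing against mixed replacement differences also follows \cite{nn2}. There, the mixed difference of a test function $u$ vanishes unless one of four samples lies in the support of $u$, and a union bound localizes the estimate.

For matrices, the support becomes the projection onto the range of $u$. The projection onto the span of four ranges need not be bounded by a fixed multiple of the sum of their projections, so the union bound does not yield a matrix variance. The new step, Proposition~\ref{prop:rank}, uses only the projections at two opposite samples, one acting from the left and one from the right. The remaining block is assembled into a positive operator of rank at most $\rank u$, whose Hilbert--Schmidt norm we bound by the energy of $u$. Cutting with projections is standard in noncommutative Calder\'on--Zygmund theory \cite{parcet2009}, and our choice of samples was suggested by Lust-Piquard's matrix model of the discrete cube \cite{lp1998}. Hardy's inequality then turns the localized estimate into \eqref{eq:intro-main}.

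\section{Notations and Preliminaries}\label{sec:preliminaries}

For a matrix or compact operator $A$, let $s_1(A)\ge s_2(A)\ge\cdots$ be its singular values. Its operator norm is $\norm A=\norm{A}_{(\infty)}=s_1(A)$, and its Schatten norms are $\norm A_{(p)}=(\sum_ls_l(A)^p)^{1/p}$. For random $X$, put
\[
\norm X_{L_p}=(\E\norm X^p)^{1/p},\qquad \tn X_p=\bigl(\E\norm X_{(p)}^p\bigr)^{1/p}.
\]
Let $\mathbb H_d$ be the space of Hermitian $d\times d$ matrices, with the semidefinite order $\preceq$. A matrix $A\in\mathbb H_d$ has eigenvalues $\lambda_1(A)\ge\cdots\ge\lambda_d(A)$ and splits into positive and negative parts as $A=A_+-A_-$.

We use the following standard facts \cite{bhatia1997}. Each $\lambda_l$ is monotone for $\preceq$. Ky Fan's inequality says that $\tr(PA)\le\sum_{l\le r}\lambda_l(A)$ for an orthogonal projection $P$ of rank $r$. Von Neumann's inequality says that $\abs{\tr(AB)}\le\sum_ls_l(A)s_l(B)$, and it also holds for Hilbert--Schmidt operators. In the Euclidean space $(\mathbb H_d,\hs\cdot)$, the metric projection onto the positive cone is $A\mapsto A_+$, and the metric projection onto $\{B:\norm B\le t\}$ clips the eigenvalues to $[-t,t]$.

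We also need the inequality of Ricard and Xu \cite{rx2016}: for every matrix martingale $X_0,\ldots,X_m$ in $L_p$ and every $p\ge2$,
\begin{equation}\label{eq:rx}
\tn{X_m}_p^2\le\tn{X_0}_p^2+(p-1)\sum_{k=1}^m\tn{X_k-X_{k-1}}_p^2.
\end{equation}

The coordinates $Z_1,\ldots,Z_n$ are independent, with laws $\mu_1,\ldots,\mu_n$. Since our data consist of finitely many measurable functions, we may take the underlying $\sigma$-fields to be countably generated. Let $Z'$ be an independent copy of $Z$, and let $\E'$ integrate over $Z'$ only. For $f=f(Z)$ and $i\ne j$, write $f^i$ for its value after $Z_i$ is replaced by $Z_i'$, and $f^{ij}$ for its value after both $Z_i$ and $Z_j$ are replaced. Set
\[
\partial_if=f-f^i,\qquad\partial_{ij}f=f-f^i-f^j+f^{ij}.
\]
Sums over $i\ne j$ run over ordered pairs. By \emph{swapping $i$} we mean exchanging $Z_i$ with $Z_i'$. This preserves the law of $(Z,Z')$ and reverses the signs of $\partial_if$ and $\partial_{ij}f$.

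The square-integrable $\mathbb H_d$-valued functions of $Z$ form a real Hilbert space $L_2(\mathbb H_d)$, with inner product $\ip fh=\E\tr(fh)$ and norm $\tn\cdot_2$. On this space $\E_if=\E[f\mid Z_{-i}]$ and $D_i=\mathrm{Id}-\E_i$ are commuting orthogonal projections. We have $\E'\partial_if=D_if$ and $\E'\partial_{ij}f=D_iD_jf$, so swapping gives
\begin{equation}\label{eq:parts}
\E\tr(\partial_if\,\partial_ih)=2\ip{D_if}h,\qquad
\E\tr(\partial_{ij}f\,\partial_{ij}h)=4\ip{D_iD_jf}h.
\end{equation}
Define the positive self-adjoint operators
\[
\cN=\sum_{i=1}^nD_i,\qquad \cL=\mathrm{Id}+\cN=(n+1)\mathrm{Id}-\sum_{i=1}^n\E_i.
\]
Then $\sum_{i\ne j}D_iD_j=\cN^2-\cN$ and $\tn{\cN f}_2\le\tn{\cL f}_2$. A Neumann series shows that $\cL$ is invertible on every $L_p$.

The next lemma compares an integral operator with its kernel. All lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:kernel}
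Let $\kappa(x,y)$ be a square-integrable $d\times d$ matrix kernel on a finite measure space $(\mathcal X,m)$, and let $K$ be the associated operator on $L_2(m;\mathbb C^d)$. For $2\le p\le\infty$,
\[
\norm K_{(p)}^2\le\iint\norm{\kappa(x,y)}_{(p)}^2\,dm(x)\,dm(y).
\]
\end{lemma}

\section{Main Result}\label{sec:main}

Let $g_1,\ldots,g_n\in L_2(\mathbb H_d)$ satisfy $\E_ig_i=0$, and put $F=\sum_ig_i$. Define
\[
U=\frac12\sum_i\E'(\partial_ig_i)^2=\frac12\sum_i\bigl(g_i^2+\E_i[g_i^2]\bigr),\qquad
K_{ij}=\frac14\partial_{ij}(g_i+g_j),\qquad
V=\sum_{i\ne j}\E'[K_{ij}^2].
\]
For fixed $Z$, the Hermitian matrix $K_{ij}=K_{ji}$ is a function of $(Z_i',Z_j')$. These functions form the kernel of a self-adjoint Hilbert--Schmidt operator $K=K(Z)$ on $\mathcal H=\bigoplus_iL_2(\mu_i;\mathbb C^d)$:
\[
(K\varphi)_i(Z_i')=\sum_{j\ne i}\E_{Z_j'}\bigl[K_{ij}\,\varphi_j(Z_j')\bigr].
\]
For example, take Rademacher coordinates and $g_i=Z_i\sum_{j\ne i}A_{ij}Z_j$ with $A_{ij}=A_{ji}\in\mathbb H_d$ and $A_{ii}=0$. Then $V=\sum_{i,j}A_{ij}^2$, and $K$ has the same nonzero singular values as the block matrix $(A_{ij})$.

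\begin{theorem}\label{thm:main}
Let $p\ge2$, and let $g_1,\ldots,g_n\in L_p(\mathbb H_d)$ satisfy $\E[g_i\mid Z_{-i}]=0$. Then
\[
\tn F_p\le3p\max\bigl\{\tn{V^{1/2}}_p,\tn K_p\bigr\}+\sqrt{2p}\,\tn{U^{1/2}}_p.
\]
\end{theorem}

In terms of coordinate sensitivities, the inequality reads as follows.

\begin{theorem}\label{thm:sensitivity}
Let $p\ge2$, and let $g_1,\ldots,g_n$ be $d_1\times d_2$ matrix-valued functions in $L_p$ with $\E[g_i\mid Z_{-i}]=0$. Put $\zeta_i=\E[g_i\mid Z_i]$ and $F=\sum_ig_i$. Then
\begin{equation}\label{eq:schatten}
\tn F_p\le5p\Bigl(\sum_{i\ne j}\tn{\partial_jg_i}_p^2\Bigr)^{1/2}+\Bigl(2p\sum_i\tn{\zeta_i}_p^2\Bigr)^{1/2}.
\end{equation}
If moreover $\norm{\zeta_i}\le M$ and $\norm{\partial_jg_i}\le\beta_{ij}$ almost surely for all $i$ and $j\ne i$, then, with $d=\min\{d_1,d_2\}$,
\begin{equation}\label{eq:operator}
\norm F_{L_p}\le5(p+6\log d)\Bigl(\sum_{i\ne j}\beta_{ij}^2\Bigr)^{1/2}+M\sqrt{2(p+6\log d)\,n}.
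\end{equation}
\end{theorem}

The case $d=1$ covers Euclidean vectors of any length. By finite-dimensional projection and monotone convergence, it covers separable Hilbert spaces. Thus \eqref{eq:operator} contains \eqref{eq:nn1} and \eqref{eq:nn2}. Our third statement returns to Hermitian summands and needs only second moments.

\begin{theorem}\label{thm:tail}
Let $g_1,\ldots,g_n\in L_2(\mathbb H_d)$ satisfy $\E[g_i\mid Z_{-i}]=0$, and put $\Gamma=\max\{\norm V,\norm K^2\}$. For all $\sigma,\tau>0$ and every integer $k\ge1$,
\[
\Pp\bigl\{\norm F>5\sigma k+4\tau\sqrt k\bigr\}
\le d\left[3\cdot4^{-k}+\E\Bigl(\frac{\Gamma}{\sigma^2}-1\Bigr)_++\E\Bigl(\frac{\norm U}{\tau^2}-1\Bigr)_+\right].
\]
\end{theorem}

\subsection{Reduction to a Second-Order Term}\label{subsec:reduction}

Write
\[
F=G+2W,\qquad W=\cL^{-1}F.
\]
Both $G$ and $W$ belong to $L_p$ when the $g_i$ do. Since $D_ig_i=g_i$, we have $\cL G=(\cN-\mathrm{Id})F=\sum_{i\ne j}D_iD_jg_i$. Using \eqref{eq:parts} and symmetrizing in $i,j$, we obtain, for every $u\in L_2(\mathbb H_d)$,
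\begin{equation}\label{eq:G}
\ip G{\cL u}=\frac12\sum_{i\ne j}\E\tr(K_{ij}\,\partial_{ij}u).
\end{equation}

The term $W$ can be estimated directly. Fix $t\ge0$ and let $y=(W-tI)_+-(-W-tI)_+$. The matrix $W-y$ is the metric projection of $W$ onto the convex set $\{B:\norm B\le t\}$. The variational inequality for this projection gives $\tr(\partial_iy\,\partial_i(W-y))\ge0$, that is,
\begin{equation}\label{eq:firm}
\tr(\partial_iW\,\partial_iy)\ge\hs{\partial_iy}^2.
\end{equation}
Let $P$ be the orthogonal projection onto the range of $y$, and let $Q=I-P$. Because $Q(\partial_iy)Q^i=0$, we have the Hilbert--Schmidt orthogonal decomposition $\partial_iy=P\,\partial_iy+Q(\partial_iy)P^i$. Applying Cauchy--Schwarz and $ab\le a^2+b^2/4$ to each piece yields
\begin{equation}\label{eq:first-split}
\tr(\partial_ig_i\,\partial_iy)\le\hs{\partial_iy}^2+\frac14\hs{(\partial_ig_i)P}^2+\frac14\hs{P^i\partial_ig_i}^2.
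\end{equation}
Swapping $i$ shows that the last two terms have the same expectation. Now pair the equation $W+\cN W=\sum_iD_ig_i$ with $y$. By \eqref{eq:parts}, \eqref{eq:firm}, and \eqref{eq:first-split},
\[
\ip Wy=\frac12\sum_i\E\tr\bigl((\partial_ig_i-\partial_iW)\,\partial_iy\bigr)\le\frac12\E\tr(PU).
\]
The rank of $P$ is the number of singular values of $W$ above $t$. Hence Ky Fan's inequality gives
\begin{equation}\label{eq:W-local}
\E\sum_{l=1}^ds_l(W)\,(s_l(W)-t)_+\le\frac12\E\sum_{l=1}^d\lambda_l(U)\mathbf 1\{s_l(W)>t\}.
\end{equation}
For $p>2$, integrate against $(p-2)t^{p-3}\,dt$ and apply H\"older's inequality:
\[
\frac{\tn W_p^p}{p-1}\le\frac12\E\sum_{l=1}^d\lambda_l(U)s_l(W)^{p-2}\le\frac12\tn{U^{1/2}}_p^2\,\tn W_p^{p-2}.
\]
For $p=2$, take $t=0$ instead. In both cases,
\begin{equation}\label{eq:W-moment}
\tn{2W}_p\le\sqrt{2(p-1)}\,\tn{U^{1/2}}_p.
\end{equation}
The rest of the argument concerns $G$.

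\subsection{The Estimate Localized by Rank}\label{subsec:rank}

For $1\le l\le d$, put $\xi_l=\lambda_l(V)+s_l(K)^2$. The central estimate says that a positive test function of rank $r$ in \eqref{eq:G} sees only the first $r$ of these numbers.

\begin{proposition}\label{prop:rank}
Let $u\in L_2(\mathbb H_d)$ satisfy $u\succeq0$, and let $r=\rank u$, a function of $Z$. Then
\[
\ip G{\cL u}\le\tn{\cL u}_2\Bigl(3\,\E\sum_{l\le r}\xi_l\Bigr)^{1/2}.
\]
\end{proposition}

In this subsection, $P$ is the orthogonal projection onto the range of $u$, and $Q=I-P$. The part of $\partial_{ij}u$ that lies outside the ranges will be controlled by the following lemma.

\begin{lemma}\label{lem:corner}
For $u$ as in Proposition~\ref{prop:rank}, the matrix $B=\sum_iu^{1/2}(\E_iQ)u^{1/2}$ satisfies
\[
\E\hs B^2\le\frac12\sum_{i\ne j}\E\hs{Q(\partial_{ij}u)Q^{ij}}^2+2\ip u{\cN u}+\tn{\cL u}_2^2.
\]
\end{lemma}

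\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Split each second difference into three Hilbert--Schmidt orthogonal pieces:
\begin{equation}\label{eq:three}
\partial_{ij}u=P\,\partial_{ij}u+Q(\partial_{ij}u)P^{ij}+Q(\partial_{ij}u)Q^{ij}.
\end{equation}
Set
\[
\alpha=\sum_{i\ne j}\E\Bigl[\hs{P\,\partial_{ij}u}^2+\hs{Q(\partial_{ij}u)P^{ij}}^2\Bigr],\qquad
\omega=\sum_{i\ne j}\E\hs{Q(\partial_{ij}u)Q^{ij}}^2.
\]
By \eqref{eq:parts}, $\alpha+\omega=4\ip u{(\cN^2-\cN)u}$. Lemma~\ref{lem:corner} therefore implies
\begin{equation}\label{eq:energy}
\frac\alpha2+\E\hs B^2\le2\tn{\cN u}_2^2+\tn{\cL u}_2^2\le3\tn{\cL u}_2^2.
\end{equation}

Insert \eqref{eq:three} into \eqref{eq:G}. Let $J_1$ be the contribution of the first two pieces and $J_2$ that of the third. Swapping both $i$ and $j$ fixes $K_{ij}$ and turns $P^{ij}$ into $P$, so
\[
\sum_{i\ne j}\E\hs{P^{ij}K_{ij}}^2=\sum_{i\ne j}\E\hs{K_{ij}P}^2=\E\tr(PV).
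\]
The Cauchy--Schwarz and Ky Fan inequalities now give
\begin{equation}\label{eq:J1}
\abs{J_1}\le\frac12\sqrt\alpha\,\bigl(2\E\tr(PV)\bigr)^{1/2}\le\Bigl(\frac\alpha2\Bigr)^{1/2}\Bigl(\E\sum_{l\le r}\lambda_l(V)\Bigr)^{1/2}.
\end{equation}

Since $Qu=0$ and $u^{ij}Q^{ij}=0$, the third piece equals
\begin{equation}\label{eq:corner}
Q(\partial_{ij}u)Q^{ij}=-Qu^iQ^{ij}-Qu^jQ^{ij}.
\end{equation}
Swapping $i$ turns $Qu^iQ^{ij}$ into $Q^iuQ^j$, and swapping $j$ turns $Qu^jQ^{ij}$ into $Q^juQ^i$. Each swap reverses the sign of $K_{ij}$. Using also $K_{ij}=K_{ji}$, we find
\[
J_2=\frac12\sum_{i\ne j}\E\tr\bigl(K_{ij}(Q^iuQ^j+Q^juQ^i)\bigr)
=\sum_{i\ne j}\E\tr\bigl(u^{1/2}Q^iK_{ij}Q^ju^{1/2}\bigr).
\]
For fixed $Z$, the projection $Q^i$ depends only on $Z_i'$. We may thus define $T:\mathbb C^d\to\mathcal H$ by $(Tx)_i=Q^iu^{1/2}x$. Then $J_2=\E\tr(T^*KT)$ and $T^*T=B$. The operator $TT^*$ has rank at most $r$ and the same nonzero eigenvalues as $B$. By von Neumann's inequality and Cauchy--Schwarz,
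\begin{equation}\label{eq:J2}
\abs{J_2}\le\E\sum_{l\le r}s_l(K)\lambda_l(B)\le\bigl(\E\hs B^2\bigr)^{1/2}\Bigl(\E\sum_{l\le r}s_l(K)^2\Bigr)^{1/2}.
\end{equation}
Adding \eqref{eq:J1} and \eqref{eq:J2} and applying Cauchy--Schwarz in $\mathbb R^2$, we obtain
\[
\ip G{\cL u}\le\Bigl(\frac\alpha2+\E\hs B^2\Bigr)^{1/2}\Bigl(\E\sum_{l\le r}\xi_l\Bigr)^{1/2}.
\]
The proposition follows from \eqref{eq:energy}.
\end{proof}

\subsection{From the Obstacle Problem to Moments and Tails}\label{subsec:obstacle}

We need a positive test function that detects the eigenvalues of $G$ above a given level and has small rank on average. A semidefinite obstacle problem provides one.

\begin{lemma}\label{lem:obstacle}
For every $G\in L_2(\mathbb H_d)$ and $t\ge0$ there is $u\in L_2(\mathbb H_d)$ with $u\succeq0$ such that, for $r_t=\rank u$,
\[
\E\tr\bigl[(G-tI)_+^2\bigr]\le\tn{\cL u}_2^2\le\ip G{\cL u},\qquad
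t\,\E r_t\le\E\sum_{l\le r_t}\lambda_l(G).
\]
\end{lemma}

For this $u$, Proposition~\ref{prop:rank} gives $\tn{\cL u}_2^2\le3\E\sum_{l\le r_t}\xi_l$. Hence, for every $t\ge0$,
\begin{equation}\label{eq:G-local}
\Phi(t):=\E\sum_{l=1}^d(\lambda_l(G)-t)_+^2\le3\,\E\sum_{l\le r_t}\xi_l,\qquad
t\,\E r_t\le\E\sum_{l\le r_t}\lambda_l(G).
\end{equation}
These inequalities involve only scalars, and the following lemma integrates them.

\begin{lemma}\label{lem:hardy}
Let $p\ge2$, and let $f\in L_p(m)$ and $\xi\in L_{p/2}(m)$ be nonnegative functions on a finite measure space. Suppose that for each $t\ge0$ there is a measurable set $\Omega_t$ with
\[
\int(f-t)_+^2\,dm\le\int_{\Omega_t}\xi\,dm,\qquad t\,m(\Omega_t)\le\int_{\Omega_t}f\,dm.
\]
Then $\norm f_{L_p(m)}^2\le\frac e2(p-1)^2\norm\xi_{L_{p/2}(m)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Lambda=\max\{\tn{V^{1/2}}_p,\tn K_p\}$, and let $m$ be the product of the law of $Z$ with counting measure on $\{1,\ldots,d\}$. By \eqref{eq:G-local}, Lemma~\ref{lem:hardy} applies to
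\[
f(Z,l)=\lambda_l(G)_+,\qquad\xi(Z,l)=3\xi_l,\qquad\Omega_t=\{(Z,l):l\le r_t\}.
\]
Minkowski's inequality gives $\norm\xi_{L_{p/2}(m)}\le6\Lambda^2$, so $\tn{G_+}_p\le\sqrt{3e}\,(p-1)\Lambda$. Replacing every $g_i$ by $-g_i$ gives the same bound for $G_-$. Since $2^{1/p}\le1+1/p$ and $\sqrt{3e}<3$,
\[
\tn G_p\le2^{1/p}\sqrt{3e}\,(p-1)\Lambda\le3p\Lambda.
\]
Adding \eqref{eq:W-moment} proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sensitivity}]
The dilation $A\mapsto\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$ is real linear and multiplies $\norm\cdot_{(p)}$ by $2^{1/p}$. It therefore suffices to prove \eqref{eq:schatten} for Hermitian summands. Put $b^2=\sum_{i\ne j}\tn{\partial_jg_i}_p^2$.

The triangle inequality for $\norm\cdot_{(p/2)}$ bounds $V$, and Lemma~\ref{lem:kernel}, on the disjoint union of the coordinate spaces, bounds $K$. They give, almost surely and also for $p=\infty$,
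\begin{equation}\label{eq:VK}
\max\bigl\{\lVert V^{1/2}\rVert_{(p)}^2,\norm K_{(p)}^2\bigr\}\le\sum_{i\ne j}\E'\norm{K_{ij}}_{(p)}^2.
\end{equation}
The matrix $\partial_{ij}g_i$ is a difference of two matrices distributed as $\partial_jg_i$. Thus $\tn{K_{ij}}_p\le\frac12(\tn{\partial_jg_i}_p+\tn{\partial_ig_j}_p)$, and taking $L_{p/2}$ norms in \eqref{eq:VK} yields $\Lambda^2\le\sum_{i\ne j}\tn{K_{ij}}_p^2\le b^2$.

Next consider the Doob martingale of $g_i$ that starts at $\zeta_i$ and reveals the other coordinates one by one. Its increment at coordinate $j$ is a conditional expectation of $\partial_jg_i$. The triangle inequality and \eqref{eq:rx} give
\[
\tn{U^{1/2}}_p^2=\tn U_{p/2}\le\sum_i\tn{g_i}_p^2\le\sum_i\tn{\zeta_i}_p^2+(p-1)b^2.
\]
Theorem~\ref{thm:main} now implies \eqref{eq:schatten}, because $3+\sqrt2<5$.

For \eqref{eq:operator}, apply \eqref{eq:schatten} with the exponent $q=\max\{p,2\log d\}$. Since $\norm A\le\norm A_{(q)}\le d^{1/q}\norm A$ for $d_1\times d_2$ matrices,
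\[
\norm F_{L_p}\le\tn F_q\le5qd^{1/q}\Bigl(\sum_{i\ne j}\beta_{ij}^2\Bigr)^{1/2}+M\sqrt{2qd^{2/q}n}.
\]
If $q=p$, the inequality $e^x\le1+2x$ on $[0,1]$ gives $qd^{2/q}\le p+4\log d$. Otherwise $qd^{2/q}=2e\log d$. In both cases $qd^{1/q}\le qd^{2/q}\le p+6\log d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Write $\epsilon_1=\E(\Gamma/\sigma^2-1)_+$, $\epsilon_2=\E(\norm U/\tau^2-1)_+$, and $h=5\sigma$. Since $\xi_l\le2\Gamma$ and $r_t\le d$, the first part of \eqref{eq:G-local} gives
\[
\Phi(t)\le6\sigma^2(\E r_t+d\epsilon_1).
\]
For $t\ge h$, the second part gives
\[
h\,\E r_t\le\E\sum_{l\le r_t}(\lambda_l(G)-t+h)\le\bigl(\E r_t\cdot\Phi(t-h)\bigr)^{1/2},
\]
and hence $\E r_t\le\Phi(t-h)/h^2$. Set $x_0=1$ and $x_k=\Phi((k-1)h)/(dh^2)$ for $k\ge1$. As $6/25\le1/4$, these bounds imply $x_{k+1}\le(x_k+\epsilon_1)/4$ for all $k\ge0$. By Markov's inequality,
\[
\Pp\{\lambda_1(G)>5\sigma k\}\le dx_k\le d\bigl(4^{-k}+\epsilon_1/3\bigr).
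\]
The same holds for $-G$.

For $W$, let $t_k=2\tau\sqrt k$ and $y_k=d^{-1}\E\#\{l:s_l(W)>t_k\}$. We have $t_{k+1}(t_{k+1}-t_k)\ge2\tau^2$, so \eqref{eq:W-local} at $t=t_k$ gives $y_{k+1}\le(y_k+\epsilon_2)/4$. Since $y_0\le1$,
\[
\Pp\{\norm{2W}>4\tau\sqrt k\}\le dy_k\le d\bigl(4^{-k}+\epsilon_2/3\bigr).
\]
A union bound over the three events finishes the proof.
\end{proof}

\subsection{Sharpness}\label{subsec:lower}

A matching lower bound comes from placing independent copies of the example in \cite[Proposition~9]{bkz2020} along a diagonal.

\begin{proposition}\label{prop:lower}
Let $M,\beta\ge0$, $p\ge2$, and $p+\log d\le n$. There are $d\times d$ matrix-valued functions satisfying the hypotheses of \eqref{eq:operator}, with all $\beta_{ij}=\beta$, such that
\[
\norm F_{L_p}\ge c\Bigl((p+\log d)\,n\beta+M\sqrt{(p+\log d)\,n}\Bigr),
\]
where $c>0$ is universal.
\end{proposition}

\begin{proof}
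Assume $M+\beta>0$, and put $a(q)=qn\beta+M\sqrt{qn}$. Let $Z_i$ be uniform on $\{-1,1\}^d$, and let $g_i$ be diagonal with $l$th entry $Z_{il}(M+\frac\beta2\sum_{j\ne i}Z_{jl})$. The hypotheses hold, and the diagonal entries of $F$ are independent copies of
\[
Y=M\Sigma+\frac\beta2(\Sigma^2-n),
\]
where $\Sigma$ is a sum of $n$ independent signs.

Let $2\le q\le n$. The symmetry of $\Sigma$ gives $\norm Y_{L_q}\ge\max\{M\norm\Sigma_{L_q},\frac\beta2\norm{\Sigma^2-n}_{L_q}\}$. In this range $\norm\Sigma_{L_q}\gtrsim\sqrt{qn}$ \cite{hit1993}. Moreover, $\norm{\Sigma^2-n}_{L_q}$ is at least $\norm\Sigma_{L_q}^2-n$ and at least $\sqrt{2n(n-1)}\ge n$, hence at least $\frac12\norm\Sigma_{L_q}^2$. Thus $\norm Y_{L_q}\gtrsim a(q)$, while $\norm Y_{L_{2q}}\le10a(q)$ by the scalar case of \eqref{eq:operator}. The Paley--Zygmund inequality for $\abs Y^q$ yields universal constants $c_1>0$ and $C\ge1$ with $\Pp\{\abs Y\ge c_1a(q)\}\ge e^{-Cq}$.

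Choose $q=\max\{2,(p+\log d)/C\}$. By independence,
\[
\Pp\{\norm F\ge c_1a(q)\}\ge\tfrac12\min\{1,de^{-Cq}\}\ge\tfrac12\min\{e^{-2C},e^{-p}\}.
\]
The $p$th root of the right-hand side is bounded below by a positive universal constant, and $a(q)\ge a(p+\log d)/C$. This proves the claim.
\end{proof}

\section{Stable Algorithms}\label{sec:stable}

Let $S=(Z_1,\ldots,Z_n)$ be i.i.d., and let $\ell(A_S,z)$ be jointly measurable with values in $\mathbb H_d$. Ordinary losses correspond to $d=1$. Write $S^j$ for the sample with $Z_j$ replaced by $Z_j'$, and let $Z_0$ be a further independent observation. We measure stability at a test point and at the replaced point:
\[
X_j=\ell(A_S,Z_0)-\ell(A_{S^j},Z_0),\qquad Y_j=\ell(A_S,Z_j)-\ell(A_{S^j},Z_j).
\]
For $p\ge2$ and $\gamma>0$, put $\chi(X)=(\norm X^2/\gamma^2-1)_+$ and
\[
\gamma_p=\max_j\max\{\tn{X_j}_p,\tn{Y_j}_p\},\qquad
\eta=\max_j\max\{\E\chi(X_j),\E\chi(Y_j)\}.
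\]
Finally, let $\bar\ell(z)=\E_S\ell(A_S,z)$.

\begin{corollary}\label{cor:stable}
If $p\ge2$, $\ell(A_S,Z_0)\in L_p$, and $\gamma_p<\infty$, then
\begin{equation}\label{eq:stable-moment}
\tn{R(A_S)-R_{\mathrm{emp}}(A_S)}_p\le11p\gamma_p+\sqrt{\frac{2p}n}\,\tn{\bar\ell(Z_0)-\E\bar\ell(Z_0)}_p.
\end{equation}
If $\norm\ell\le L$ for some $L>0$, then for every $\gamma>0$ and every integer $k\ge1$,
\begin{equation}\label{eq:stable-tail}
\Pp\Bigl\{\norm{R(A_S)-R_{\mathrm{emp}}(A_S)}>8\gamma k+6L\sqrt{k/n}\Bigr\}\le3d\,4^{-k}+2d\eta.
\end{equation}
\end{corollary}

Under $\gamma$-uniform stability in operator norm we have $\eta=0$, and $k=\lceil\log_4(3d/\delta)\rceil$ gives the bound stated in the introduction. If instead each of $\norm{X_j}$ and $\norm{Y_j}$ exceeds $\gamma$ with probability at most $\rho$, the same deviation bound holds with failure probability at most $\delta+8dL^2\rho/\gamma^2$.

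\begin{proof}
We follow the reduction in \cite[Lemma~7]{bkz2020}, keeping its error as a random term. Let $f_i=\E'\ell(A_{S^i},Z_i)$ and $g_i=-D_if_i$. Then $\E_ig_i=0$ and $\E[g_i\mid Z_i]=\E\bar\ell(Z_0)-\bar\ell(Z_i)$. Since $\E_if_i=\E_iR(A_S)$,
\[
n\bigl(R(A_S)-R_{\mathrm{emp}}(A_S)\bigr)=\sum_ig_i+H,\qquad H=\sum_i\E[X_i-Y_i\mid S].
\]
For $j\ne i$, the matrix $\partial_jf_i$ has the law of $\E[X_j\mid Z_{-i},Z_j',Z_0]$, with $Z_0$ playing the role of $Z_i$. Hence $\tn{\partial_jg_i}_p\le2\gamma_p$. Also $\tn H_p\le2n\gamma_p$. Now \eqref{eq:schatten} gives \eqref{eq:stable-moment}, as $10p+2\le11p$.

For the tail bound, note that $\partial_{ij}g_i=-\partial_{ij}f_i$. Thus $K_{ij}$ is an average of four matrices, each distributed up to sign as a conditional expectation of $X_i$ or $X_j$. The function $\chi$ is convex and even, so $\E\chi(K_{ij})\le\eta$. By \eqref{eq:VK} with $p=\infty$,
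\[
\E\Bigl(\frac{\Gamma}{n^2\gamma^2}-1\Bigr)_+\le\frac1{n^2}\sum_{i\ne j}\E\chi(K_{ij})\le\eta.
\]
Next, $\norm{\partial_ig_i}=\norm{\partial_if_i}\le2L$ implies $\norm U\le2nL^2$. Convexity also gives $\E\chi(H/(2n))\le\eta$, so $\Pp\{\norm H>3n\gamma\}\le\eta$ by Markov's inequality. Theorem~\ref{thm:tail} with $\sigma=n\gamma$ and $\tau=L\sqrt{2n}$ yields \eqref{eq:stable-tail}, because $5k+3\le8k$ and $4\sqrt2\le6$.
\end{proof}

\newpage
\appendix
\section{Proofs of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:kernel}}
\begin{proof}
Let $A=(A_{ab})$ be a finite block matrix with block rows $R_a$. The triangle inequality for $\norm\cdot_{(p/2)}$, applied to $A^*A=\sum_aR_a^*R_a$ and then to $R_aR_a^*=\sum_bA_{ab}A_{ab}^*$, gives
\[
\norm A_{(p)}^2\le\sum_a\norm{R_a}_{(p)}^2\le\sum_{a,b}\norm{A_{ab}}_{(p)}^2.
\]
Suppose that $\kappa$ equals a constant matrix $\kappa_{ab}$ on $C_a\times C_b$, for a finite partition $(C_a)$ of $\mathcal X$. Then $K$ has the same nonzero singular values as the block matrix with entries $\sqrt{m(C_a)m(C_b)}\,\kappa_{ab}$, and the claim follows. Such kernels are dense in $L_2(m\otimes m)$. Both sides of the claimed inequality are continuous in that norm, since $\norm\cdot_{(p)}\le\norm\cdot_{(2)}$. This proves the general case.
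\end{proof}

\subsection{Proof of Lemma~\ref{lem:corner}}
\begin{proof}
Expand $\hs B^2=\sum_{i,j}\tr\bigl(u(\E_iQ)u(\E_jQ)\bigr)$. For the diagonal terms, the relations $0\preceq\E_iQ\preceq I$ and $Q^iu^i=0$ give
\[
\tr\bigl(u(\E_iQ)u(\E_iQ)\bigr)\le\tr\bigl(u(\E_iQ)u\bigr)=\E'\hs{Q^iu}^2\le\E'\hs{\partial_iu}^2.
\]
For $i\ne j$, the projections $Q^i$ and $Q^j$ are independent given $Z$, so the corresponding term equals $\E'\hs{Q^iuQ^j}^2$. By \eqref{eq:parts},
\begin{equation}\label{eq:B-expand}
\E\hs B^2\le2\ip u{\cN u}+\theta,\qquad\theta=\sum_{i\ne j}\E\hs{Q^iuQ^j}^2.
\end{equation}

Take squared Hilbert--Schmidt norms in \eqref{eq:corner}, swapping $i$ in the first square and $j$ in the second. This gives
\begin{equation}\label{eq:cross}
\sum_{i\ne j}\E\hs{Q(\partial_{ij}u)Q^{ij}}^2=2\theta+2\sum_{i\ne j}\operatorname{Re}\E\tr(Qu^iQ^{ij}u^j).
\end{equation}
To bound a cross term, put $a=(u^i)^{1/2}$ and $b=(u^j)^{1/2}$. Then
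\begin{align*}
\abs{\tr(Qu^iQ^{ij}u^j)}&=\abs{\tr\bigl((bQa)(aQ^{ij}b)\bigr)}
\le\tfrac12\hs{bQa}^2+\tfrac12\hs{aQ^{ij}b}^2\\
&=\tfrac12\tr(Qu^iQu^j)+\tfrac12\tr(Q^{ij}u^iQ^{ij}u^j).
\end{align*}
Swapping both $i$ and $j$ turns $Q^{ij}$ into $Q$ and exchanges $u^i$ with $u^j$. The last two traces therefore have the same expectation.

Let $C_i=Q(\E_iu)Q$. By conditional independence, $\E'\tr(Qu^iQu^j)=\tr(C_iC_j)$ for $i\ne j$. Also $\sum_iC_i=-Q(\cL u)Q$, because $Qu=0$. Adding the nonnegative terms $\tr(C_i^2)$, we get
\[
\sum_{i\ne j}\E\abs{\tr(Qu^iQ^{ij}u^j)}\le\sum_{i,j}\E\tr(C_iC_j)=\E\hs{Q(\cL u)Q}^2\le\tn{\cL u}_2^2.
\]
Thus \eqref{eq:cross} implies $\theta\le\frac12\sum_{i\ne j}\E\hs{Q(\partial_{ij}u)Q^{ij}}^2+\tn{\cL u}_2^2$. Substitution in \eqref{eq:B-expand} proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:obstacle}}
\begin{proof}
The positive part is a metric projection onto a convex set, hence $1$-Lipschitz for $\hs\cdot$. Consequently,
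\[
u\longmapsto\frac1{n+1}\Bigl(G-tI+\sum_i\E_iu\Bigr)_+
\]
is a contraction of $L_2(\mathbb H_d)$ with ratio at most $n/(n+1)$. Let $u$ be its fixed point, and set $v=(G-tI+\sum_i\E_iu)_-$. Then
\begin{equation}\label{eq:complementarity}
\cL u=G-tI+v,\qquad u\succeq0,\qquad v\succeq0,\qquad uv=0.
\end{equation}

First, $G-tI\preceq\cL u$, so monotonicity of eigenvalues gives $\tr[(G-tI)_+^2]\le\hs{\cL u}^2$.

Second, $\ip I{\cL u}=\E\tr u\ge0$ and $\ip v{\cL u}=-\sum_i\ip v{\E_iu}\le0$. Pairing \eqref{eq:complementarity} with $\cL u$ therefore gives $\tn{\cL u}_2^2\le\ip G{\cL u}$.

Finally, let $P$ project onto the range of $u$. Then $Pv=0$, $Pu=u$, and $\tr(P\,\E_iu)\le\tr(\E_iu)$. Hence
\[
\E\tr\bigl(P(G-tI)\bigr)=\E\tr(P\,\cL u)\ge(n+1)\E\tr u-n\E\tr u\ge0.
\]
By Ky Fan's inequality, $t\,\E r_t\le\E\tr(PG)\le\E\sum_{l\le r_t}\lambda_l(G)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hardy}}
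\begin{proof}
For $p=2$, take $t=0$. Now let $p>2$. Denote by $f^*$ and $\xi^*$ the decreasing rearrangements on $(0,\infty)$, and put $f^{**}(x)=x^{-1}\int_0^xf^*$. If $a=m(\Omega_t)>0$, the second hypothesis gives $f^{**}(a)\ge t$, so $f^{**}\ge t$ on $(0,a]$. Therefore
\[
\int(f-t)_+^2\,dm\le\int_0^a\xi^*\,dx\le\int_0^\infty\xi^*\,\mathbf 1\{f^{**}\ge t\}\,dx,
\]
and this also holds when $a=0$. Integrate the outer inequality against $(p-2)t^{p-3}\,dt$. H\"older's inequality and Hardy's inequality $\norm{f^{**}}_{L_p(dx)}\le\frac p{p-1}\norm f_{L_p(m)}$ give
\[
\frac{2\norm f_{L_p(m)}^p}{p(p-1)}\le\int_0^\infty\xi^*(f^{**})^{p-2}\,dx
\le\Bigl(\frac p{p-1}\Bigr)^{p-2}\norm\xi_{L_{p/2}(m)}\norm f_{L_p(m)}^{p-2}.
\]
Since $\bigl(\frac p{p-1}\bigr)^{p-1}\le e$, rearranging yields $\norm f_{L_p(m)}^2\le\frac e2(p-1)^2\norm\xi_{L_{p/2}(m)}$.
\end{proof}

\end{document}
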